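# The Exact and Worst-Case Power of Knockoffs with Lasso Entry Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weinstein, Barber and Candès (2017) calibrated the Lasso path with knockoffs. They reported that, under an i.i.d. Gaussian design, this controls the false discovery rate with nearly the power of an oracle who knows the distribution of the coefficients. Their power comparison is numerical, and it uses formulas that ignore variables leaving the path. We derive the exact limits. The earlier formulas always undercount false discoveries, by a factor of at most 2, and this constant is best possible. We then prove near-optimality uniformly over the signal distribution, the noise level and the sampling ratio. If a fraction $\epsilon$ of the coefficients is nonzero, the worst-case loss of power is asymptotic to $\log\log(1/\epsilon)/(2\log(1/\epsilon))$ as $\epsilon\to0$.

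## 1 Introduction

Consider an analyst who ranks $p$ features by the time at which they first appear on the Lasso path, and who wants to report as many as possible with false discovery rate (FDR) at most $q$. An oracle who knew the distribution of the coefficients could compute where to stop. The analyst must learn this from the data, and we ask how much power that costs.

Building on Barber and Candès (2015), Weinstein, Barber and Candès (2017), henceforth WBC, append artificial null columns to an i.i.d. design and count how many enter the path. Their Theorem 3.1 shows that the resulting rule controls the FDR in finite samples. Their main finding is that, for Gaussian designs of proportional dimensions, its power is close to the oracle's.

Two things separate this finding from a theorem. First, the theory of Bayati and Montanari (2012) describes the variables that are active at a given penalty, whereas the procedure counts those that have ever been active. WBC treat the two sets as equal. Second, the resulting formulas are compared with the oracle's only numerically, for a few signal distributions.

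To our knowledge, both points have remained open. Weinstein et al. (2023) keep the same approximation for entry times. Their exact results, like those of Wang and Janson (2022), concern statistics computed at a single penalty. Ke, Liu and Ma (2024) obtain error exponents for path statistics with rare and weak signals. Su (2018) rules out drop-outs on an initial stretch of the path, which is negligible under linear sparsity. Ahn, Lin and Mei (2023) and Hidmi and Weinstein (2026) seek more power by changing the statistic.

We settle both points for the procedure of WBC itself. Entry times converge to boundary crossing times of a Gaussian process (Theorem 3.1). The number of nulls that have entered is strictly larger than the number active, but at most twice as large (Theorem 3.3). This gives an explicit power guarantee for every signal distribution (Theorem 4.1). Our main result, Theorem 4.2, states that at any common level $q$,
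$$
\sup\,\{\text{oracle power}-\text{knockoff power}\}=(1+o(1))\,\frac{\log\log(1/\epsilon)}{2\log(1/\epsilon)}\qquad(\epsilon\to0),
$$
where the supremum is over all signal distributions, noise levels and sampling ratios. The leading term is due entirely to drop-outs.

Several of our tools are known. The leave-one-out method follows El Karoui (2018). Covariance equations like (6) below appear for pairs of iterates in Bayati and Montanari (2012) and for pairs of estimators in Celentano and Montanari (2021). Priors with widely separated atoms served as extremal examples in Su, Bogdan and Candès (2017).

Section 2 describes the two procedures. Section 3 studies entry times, Section 4 compares power, and Section 5 discusses the scope of the results.

## 2 Oracle and knockoff selection

We work in the setting of WBC with positive noise. Let $\mathbf y=\mathbf X\beta+\mathbf z$, where $\mathbf X\in\mathbb R^{n\times p}$ has i.i.d. $\mathcal N(0,1/n)$ entries, $\mathbf z\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$, and $n/p\to\delta\in(0,\infty)$. The $\beta_j$ are i.i.d. from $\Pi=(1-\epsilon)\delta_0+\epsilon\Pi^*$. Here $0<\epsilon<1$, and $\Pi^*$ has a finite second moment and no mass at zero. The triple $\mathbf X,\beta,\mathbf z$ is independent.

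Append $r$ independent columns of the same law, the knockoffs, with $r/p\to\rho$. Call the result $\mathbb X$, write $\mathbf x_j$ for its columns, and put $\beta_j=0$ for $j>p$. Define
$$
\hat\beta(\lambda)=\arg\min_{\mathbf b}\tfrac12\|\mathbf y-\mathbb X\mathbf b\|^2+\lambda\|\mathbf b\|_1,\qquad T_j=\sup\{\lambda:\hat\beta_j(\lambda)\ne0\}.
$$
The minimizer is almost surely unique, and $\sup\emptyset=0$ throughout. Variable $j$ is *active* at $\lambda$ if $\hat\beta_j(\lambda)\neq0$. It has *entered* by $\lambda$ if $T_j\ge\lambda$.

For $\rho>0$, the knockoff procedure selects $\{j\le p:T_j\ge\hat\lambda\}$, where
$$
\hat\lambda=\inf\Big\{\lambda\in\Lambda:\ \frac{p\,\hat\pi_0}{1+r}\cdot\frac{1+|\{j>p:T_j\ge\lambda\}|}{1\vee|\{j\le p:T_j\ge\lambda\}|}\le q\Big\}.\tag{1}
$$
Unless stated otherwise, $\Lambda=(0,\infty)$. We allow any $\hat\pi_0$ that converges in probability to a constant $\pi\in[1-\epsilon,1]$. This includes $\hat\pi_0=1$, for which WBC prove FDR control, and also the true null proportion. Let TPP be the fraction of nonnulls selected, and set $\mathrm{Pow}_{\rm ko}(q)=\liminf_{p\to\infty}\mathbb E\,\mathrm{TPP}$.

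Let $\eta_\theta$ be soft thresholding at $\theta$ and let $W\sim\mathcal N(0,1)$. For $\mu\ge0$, put
$$
P(\mu,\alpha)=\mathbb P(|\mu+W|>\alpha),\quad R(\mu,\alpha)=\mathbb E(\eta_\alpha(\mu+W)-\mu)^2,\quad f(\alpha)=2\Phi(-\alpha).
$$
We write $\mathbb E_\nu$ for integration over any Gaussian variables and over $B$ under the measure $\nu=\epsilon\Pi^*+(1-\epsilon+\rho)\delta_0$, which has mass $1+\rho$.

**Lemma 2.1** (Bayati and Montanari, 2012, Theorem 1.5 and Corollary 1.7; Su, Bogdan and Candès, 2017, Lemma A.1; WBC, Section 4). *Let $\rho\ge0$. For each $\lambda>0$ there is a unique pair $\alpha,\tau>0$ such that, with $\mu=|B|/\tau$,*
$$
\delta=\frac{\delta\sigma^2}{\tau^2}+\mathbb E_\nu R(\mu,\alpha),\qquad \lambda=\kappa\alpha\tau,\qquad\text{where }\ \kappa=1-\frac1\delta\mathbb E_\nu P(\mu,\alpha).\tag{2}
$$
*The map $\lambda\mapsto\alpha$ is a continuous increasing bijection onto an interval $(\underline\alpha,\infty)$. At fixed $\lambda$, the active fractions of the zero and nonzero coefficients converge in probability to $f(\alpha)$ and $u=\mathbb EP(|\Pi^*|/\tau,\alpha)$, respectively. Moreover, $\|\hat\beta(\lambda)-\beta\|^2=O_P(p)$.*

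We call the set of solutions the *path*, index it by either $\lambda$ or $\alpha$, and put $\theta=\alpha\tau$. The oracle of WBC uses no knockoffs and reports an active set. Marking points of the path for $\rho=0$ with a star, its power is
$$
\mathrm{Pow}_{\rm or}(q)=\sup\Big\{u_*:\ \frac{(1-\epsilon)f(\alpha_*)}{(1-\epsilon)f(\alpha_*)+\epsilon u_*}\le q\Big\}.
$$

We record some calculus for later use. With $\phi_\pm=\phi(\alpha\pm\mu)$,
$$
\begin{gathered}
R=(1+\alpha^2)P+\mu^2(1-P)-\alpha(\phi_-+\phi_+)-\mu(\phi_--\phi_+),\\
\partial_\mu P=\phi_--\phi_+,\qquad\partial_\alpha P=-\phi_--\phi_+,\\
\partial_\mu R=2\mu(1-P),\qquad \partial_\alpha R=2(\alpha P-\phi_--\phi_+).
\end{gathered}\tag{3}
$$
Thus $P$ and $R$ increase in $\mu$, and $R\le\min\{1+\alpha^2,\,R(0,\alpha)+\mu^2\}$. The function $R(0,\alpha)$ is decreasing. The overshoot of $|W|$ above $\alpha$ is stochastically smaller than both $|W|$ and an exponential variable of rate $\alpha$, so
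$$
R(0,\alpha)\le\min\{1,2/\alpha^2\}\,f(\alpha).\tag{4}
$$

The first equation of (2) has a unique root $\tau$ whenever $(1+\rho)R(0,\alpha)<\delta$. The pair $(\alpha,\tau)$ is then on the path exactly when $\kappa>0$. Put $m=\delta\sigma^2/\tau^2+\mathbb E_\nu\mu^2(1-P)$ and $h=d\log\tau/d\alpha$. Implicit differentiation gives
$$
mh=\mathbb E_\nu[\alpha P-\phi_--\phi_+],\qquad \delta\frac{d\kappa}{d\alpha}=\mathbb E_\nu[\phi_-+\phi_+]+h\,\mathbb E_\nu[\mu(\phi_--\phi_+)].\tag{5}
$$
By (2), (3) and (5), $m(1+\alpha h)\ge\delta\kappa>0$. Hence $\theta$ increases with $\alpha$.

## 3 Entry times on the Lasso path

### 3.1 A limit theorem

**Theorem 3.1** (Limiting law of entry times). *There is a continuous centered Gaussian process $(Z_\lambda)_{\lambda>0}$ with variances $\tau_\lambda^2$ whose covariance is uniquely determined by*
$$
\mathbb EZ_\lambda Z_{\lambda'}=\sigma^2+\frac1\delta\mathbb E_\nu[D_\lambda D_{\lambda'}],\qquad D_\lambda=\eta_{\theta_\lambda}(B+Z_\lambda)-B.\tag{6}
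$$
*Let*
$$
G(b,\lambda)=\mathbb P\big(|b+Z_{\lambda'}|\ge\theta_{\lambda'}\text{ for some }\lambda'\ge\lambda\big).
$$
*The fraction of nulls that have entered by $\lambda$ converges in probability to $F(\lambda)=G(0,\lambda)$, as does the fraction of knockoffs if $\rho>0$. The fraction of nonnulls converges to $U(\lambda)=\mathbb EG(\Pi^*,\lambda)$. Both limits are continuous and vanish as $\lambda\to\infty$.*

*Proof.* We use two known facts. First, the Lasso residual is $\mathbf e_\lambda=\mathcal P_\lambda\mathbf y$, where $\mathcal P_\lambda$ is the projection onto $\{\mathbf w:\|\mathbb X^\top\mathbf w\|_\infty\le\lambda\}$. Its divergence is almost everywhere $n$ minus the number of active variables (Tibshirani and Taylor, 2012). Second, if $\mathbf g\sim\mathcal N(0,s^2I_n)$ and $\varphi:\mathbb R^n\to\mathbb R^n$ is $\ell$-Lipschitz, the second-order Stein formula (Bellec and Zhang, 2021) gives
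$$
\mathbb E\big(\mathbf g^\top\varphi(\mathbf g)-s^2\operatorname{div}\varphi(\mathbf g)\big)^2\le s^2\,\mathbb E\|\varphi(\mathbf g)\|^2+ns^4\ell^2.\tag{7}
$$

*Step 1: removing one column.* Let $\mathcal P^j_\lambda$ be the projection for the design without column $j$. Put $\mathbf y^j=\mathbf y-\beta_j\mathbf x_j$ and $\mathbf e^j_\lambda=\mathcal P_\lambda^j\mathbf y^j$. These are independent of $(\mathbf x_j,\beta_j)$. Define
$$
C_j(\lambda)=\mathbf x_j^\top\mathcal P^j_\lambda\mathbf y/\lambda,\qquad \zeta_j(\lambda)=\mathbf x_j^\top\mathbf e_\lambda^j/\kappa,\qquad \chi(b)=\mathbf x_j^\top\mathcal P^j_\lambda(\mathbf y^j+b\mathbf x_j).
$$
By the optimality conditions, $j$ is active exactly when $|C_j(\lambda)|>1$.

Fix $b$ and apply (7) conditionally to $\varphi(\mathbf x)=\mathcal P^j_\lambda(\mathbf y^j+b\mathbf x)-\mathbf e^j_\lambda$. The right side is at most $2b^2/n$, so
$$
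\chi(b)-\chi(0)=b(1-\hat k/n)+o_P(1).
$$
Here $\hat k$ counts the active variables in the model without column $j$ and with noise $\mathbf z+b\mathbf x_j$. This noise is $\mathcal N(0,(\sigma^2+b^2/n)I)$, whose total variation distance from $\mathcal N(0,\sigma^2I)$ tends to zero. Lemma 2.1 therefore gives $1-\hat k/n\to\kappa$. Thus $\chi(b)=\kappa(\zeta_j+b)+o_P(1)$, locally uniformly in $b$ because $\chi$ is nondecreasing.

The optimality conditions also give $\mathbf e_\lambda=\mathcal P^j_\lambda(\mathbf y-\hat\beta_j\mathbf x_j)$ and $\mathbf x_j^\top\mathbf e_\lambda=\chi(\beta_j-\hat\beta_j)\in\lambda\,\partial|\hat\beta_j|$. Since $\chi$ is monotone, $\kappa>0$ and $\zeta_j=O_P(1)$, it follows that, up to errors $o_P(1)$,
$$
C_j=\frac{\beta_j+\zeta_j}{\theta},\qquad \hat\beta_j=\eta_\theta(\beta_j+\zeta_j),\qquad \mathbf x_j^\top\mathbf e_\lambda=\kappa(\beta_j+\zeta_j-\hat\beta_j).\tag{8}
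$$
In particular, $\|\mathbf e_\lambda-\mathbf e^j_\lambda\|\le|\hat\beta_j-\beta_j|\,\|\mathbf x_j\|=O_P(1)$.

*Step 2: removing two columns.* Fix finitely many penalties. Let $K_n$ be the matrix with entries $\langle\mathbf e_\lambda,\mathbf e_{\lambda'}\rangle/(n\kappa\kappa')$, which is tight because $\|\mathbf e_\lambda\|\le\|\mathbf y\|$. Let $\mathbf e^{ij}_\lambda$ be the residual after columns $i,j$ and their contributions to $\mathbf y$ are removed.

By Step 1 in the model without $j$, the vector $\mathbf e^j_\lambda-\mathbf e^{ij}_\lambda$ has norm $O_P(1)$. It is independent of $\mathbf x_j$, so $\zeta_j=\mathbf x_j^\top\mathbf e_\lambda^{ij}/\kappa+o_P(1)$, and likewise for $i$. Given the reduced data, these two leading terms are independent centered Gaussian vectors. They are independent of $\beta_i,\beta_j$ and have covariance $K_n+o_P(1)$.

Let $\psi$ be bounded, and uniformly Lipschitz in its second argument. Put $\Psi(K)=\mathbb E\psi(\Pi,\mathcal N(0,K))$. We have shown that
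$$
\mathbb E\prod_{j=1,2}\big(\psi(\beta_j,\zeta_j)-\Psi(K_n)\big)\to0.
$$
By exchangeability, $p^{-1}\sum_{j\le p}\psi(\beta_j,\zeta_j)-\Psi(K_n)\to0$ in $L^2$. The same holds for knockoffs, with $0$ in place of $\Pi$. Exchangeability also shows that the errors in (8) do not affect limits of empirical distributions.

*Step 3: the covariance.* Let $K$ be a subsequential limit in law of $K_n$. By (8) and Step 2, the active fraction of the zero coefficients tends to $2\Phi(-\theta/\sqrt{K_{\lambda\lambda}})$. Lemma 2.1 then forces $K_{\lambda\lambda}=\tau^2$.

For the other entries, use the identity
$$
\langle\mathbf e_\lambda,\mathbf e_{\lambda'}\rangle=\langle\mathbf z,\mathbf e_{\lambda'}\rangle-\sum_j(\hat\beta_j(\lambda)-\beta_j)\,\mathbf x_j^\top\mathbf e_{\lambda'}.
$$
Applying (7) in $\mathbf z$ gives $\langle\mathbf z,\mathbf e_{\lambda'}\rangle/n\to\sigma^2\kappa'$. The summands have empirical second moment $O_P(1)$, by Lemma 2.1 and $|\mathbf x_j^\top\mathbf e_{\lambda'}|\le\lambda'$. We may therefore pass to the limit using (8). With $Z\sim\mathcal N(0,K)$,
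$$
\kappa\kappa'K_{\lambda\lambda'}=\sigma^2\kappa'-\frac{\kappa'}\delta\mathbb E_\nu[D_\lambda(Z_{\lambda'}-D_{\lambda'})].
$$
Gaussian integration by parts gives $\mathbb E_\nu[D_\lambda Z_{\lambda'}]=\delta(1-\kappa)K_{\lambda\lambda'}$, and (6) follows.

With the variances fixed, the derivative of the right side of (6) in $K_{\lambda\lambda'}$ is
$$
\delta^{-1}\mathbb E_\nu\mathbf 1\{|B+Z_\lambda|>\theta,\ |B+Z_{\lambda'}|>\theta'\}\le1-\kappa<1.
$$
The solution is therefore unique, and $K_n$ converges to it in probability.

*Step 4: the whole path.* Regard $C_j$ as a function of $t=1/\lambda'\in[0,1/\lambda]$. It equals $\mathbf x_j^\top\mathbf w_t$, where $\mathbf w_t$ is the projection of $t\mathbf y$ onto $\{\mathbf w:\|\mathbb X_{-j}^\top\mathbf w\|_\infty\le1\}$. Thus $\mathbf w_0=0$ and $\|\mathbf w_t-\mathbf w_{t'}\|\le|t-t'|\,\|\mathbf y\|$.

Condition on $(\mathbf y,\beta,\mathbb X_{-j})$. This fixes $\mathbf w$, and leaves $\mathbf x_j$ Gaussian with covariance at most $I/n$ and mean
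$$
\beta_j(\mathbf y-\mathbb X_{-j}\beta_{-j})/(n\sigma^2+\beta_j^2),
$$
which has norm $O_P(n^{-1/2})$. The increments of $C_j$ are thus conditionally Gaussian, with mean and standard deviation bounded by $O_P(1)|t-t'|$ uniformly. Kolmogorov's criterion gives tightness in $C[0,1/\lambda]$. By Steps 2 and 3, the processes of two distinct original variables converge, jointly with their coefficients and null indicators, to independent copies of $(\Pi+Z)/\theta$. For knockoffs the limit is $Z/\theta$. These limits are continuous and vanish at $t=0$.

The event $\{T_j\ge\lambda\}$ lies between $\{\max_t|C_j|>1\}$ and $\{\max_t|C_j|\ge1\}$, so we must exclude an atom at 1. By (6), $K-\sigma^2$ is a Gram kernel. Hence $Z=\sigma W+Z^\circ$ in law, with $W$ and $Z^\circ$ independent. Given $Z^\circ$, consider
$$
b\mapsto\max_{\lambda'\ge\lambda}|b+Z^\circ_{\lambda'}|/\theta_{\lambda'}.
$$
If this function is at most 1 at two points, it is less than 1 strictly between them. It therefore equals 1 at no more than two points, which $\Pi+\sigma W$ avoids almost surely.

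The first and second moments of the entry fractions now converge, which proves the stated limits. Continuity follows from $\mathbb P(|b+Z_\lambda|=\theta_\lambda)=0$. ∎

The estimate in (1) thus converges to
$$
\widehat{\rm fdp}(\lambda)=\frac{\pi F(\lambda)}{(1-\epsilon)F(\lambda)+\epsilon U(\lambda)}.
$$
WBC's formulas have $f$ and $u$ in place of $F$ and $U$.

**Corollary 3.2** (Exact power). *If $\lambda\in\Lambda$ and $\widehat{\rm fdp}(\lambda)<q$, then $\mathrm{TPP}\ge U(\lambda)-o_P(1)$. If $\Lambda=[\lambda_0,\infty)$ with $\lambda_0>0$, then TPP converges in probability to*
$$
\mathcal U(q)=\sup\{U(\lambda):\lambda\ge\lambda_0,\ \widehat{\rm fdp}(\lambda)\le q\}
$$
*at every continuity point of the nondecreasing function $\mathcal U$.*

*Proof.* In the first case, $\hat\lambda\le\lambda$ with probability tending to one. This also gives the lower bound $\mathcal U(q-)$ in the second case. The entry fractions are monotone with continuous limits, so they converge locally uniformly. For any $q'>q$ and $\lambda_1>\lambda_0$, with probability tending to one, either $\hat\lambda>\lambda_1$ or $\widehat{\rm fdp}(\hat\lambda)\le q'$. Hence $\mathrm{TPP}\le U(\lambda_1)\vee\mathcal U(q')+o_P(1)$. Let $\lambda_1\to\infty$ and $q'\downarrow q$. ∎

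### 3.2 Bounding the number of drop-outs

Although $F$ depends on the whole covariance (6), it can be bounded using only the scalar equations (2).

**Theorem 3.3** (A reflection principle for the Lasso). *At every point of the path:*

*(a) $P(|b|/\tau,\alpha)<G(b,\lambda)\le4\Phi(|b|/\tau-\alpha)$ for all $b$. In particular, $U>u$ and*
$$
f(\alpha)<F\le2f(\alpha).
$$

*(b) If $A>\alpha$ and $\alpha'\mapsto\kappa(\alpha')^2\tau(\alpha')^2(A^2-\alpha'^2)$ is nonincreasing on $[\alpha,A]$, then $F\le f(\alpha)+2f(A)$.*

*For any $\epsilon$ and $\rho$, the constant 2 in (a) is best possible, even among points with arbitrarily small false discovery proportion.*

*Proof.* Put $Y_\lambda=Z_\lambda/\theta_\lambda$, which has variance $v=\alpha^{-2}$. Let $\mathbf w=\mathbf e_\lambda/\lambda$ and $\mathbf w'=\mathbf e_{\lambda'}/\lambda'$. These are the projections of $\mathbf y/\lambda$ and $\mathbf y/\lambda'$ onto the same convex set, so
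$$
\langle\mathbf y-\lambda\mathbf w,\mathbf w'-\mathbf w\rangle\le0,\qquad\langle\mathbf y-\lambda'\mathbf w',\mathbf w-\mathbf w'\rangle\le0.
$$
Add these, divide by $n$, and use the convergence of $K_n$ to obtain
$$
\mathbb EY_\lambda Y_{\lambda'}\ge\frac{\lambda v+\lambda'v'}{\lambda+\lambda'}\ge v\wedge v'.\tag{9}
$$

Slepian's (1962) inequality says that, of two centered Gaussian processes with equal variances, the one with larger covariances has the stochastically smaller supremum. Compare $Y$ with $\mathcal B(v)$, where $\mathcal B$ is Brownian motion. The reflection principle gives
$$
\mathbb P\Big(\sup_{\lambda'\ge\lambda}|Y_{\lambda'}|\ge x\Big)\le4\Phi(-x\alpha).
$$
Since $\theta$ is increasing, taking $x=1-|b|/\theta_\lambda$ proves the upper bound in (a).

For the lower bound, take $\lambda'>\lambda$. If $(Z_\lambda,Z_{\lambda'})$ were degenerate, Cauchy–Schwarz would hold with equality in (6). As $\sigma>0$, this would force $D_\lambda=D_{\lambda'}$ almost everywhere. But at $B=0$ these are nonzero with different probabilities, $f(\alpha)$ and $f(\alpha')$. The pair therefore has a positive density, and the event $\{|b+Z_\lambda|<\theta,\ |b+Z_{\lambda'}|>\theta'\}$ has positive probability.

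For (b), put $g=\sqrt{(v-A^{-2})_+}$. On $[\lambda,\infty)$, compare $Y$ with
$$
\tilde Y=\mathcal B(v\wedge A^{-2})+g\,\xi,
$$
where $\xi$ is an independent standard normal. The variances agree. If $v\wedge v'\le A^{-2}$, the covariance of $\tilde Y$ is $v\wedge v'$. Otherwise it is $A^{-2}+gg'$, and
$$
\frac{\lambda v+\lambda'v'}{\lambda+\lambda'}-A^{-2}-gg'=\frac{(\lambda g-\lambda'g')(g-g')}{\lambda+\lambda'}\ge0,
$$
because both $g$ and $\lambda g=\kappa\tau\sqrt{A^2-\alpha^2}/A$ are nonincreasing. By (9), Slepian's inequality applies.

The supremum of $\tilde Y$ is at most the larger of $\tilde Y_\lambda$ and $\sup_{[0,A^{-2}]}\mathcal B$. So it reaches 1 with probability at most $\Phi(-\alpha)+2\Phi(-A)$. Doubling proves (b). Sharpness is proved in the Appendix. ∎

## 4 Power analysis

We first compare the paths with and without knockoffs. Let $(\alpha_*,\tau_*)$ be on the oracle's path and $(\alpha,\tau)$ on the augmented path, with $\alpha\ge\alpha_*$. Under $\mathbb E$, write $\mu_*=|\Pi^*|/\tau_*$ and $\mu=|\Pi^*|/\tau$. If $\tau\ge\tau_*$, subtracting the two versions of (2) gives
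$$
\epsilon\,\mathbb E[R(\mu_*,\alpha_*)-R(\mu,\alpha)]\le\rho R(0,\alpha).
$$
Since $\partial_\alpha R\le2\alpha P$ and $P$ decreases in $\alpha$, it follows that
$$
\epsilon\,\mathbb E[R(\mu_*,\alpha)-R(\mu,\alpha)]\le\epsilon u_*(\alpha^2-\alpha_*^2)+\rho R(0,\alpha).\tag{10}
$$

### 4.1 A guarantee at every sparsity

**Theorem 4.1** (Uniform oracle inequality). *Let $q'\in(0,1)$ and $\omega=q'/((1-q')(1-\epsilon))$. Suppose that $\rho\omega<1$ and*
$$
q>\frac{2\omega}{1+(2-2\epsilon-\rho)\omega}.
$$
*Then $\mathrm{Pow}_{\rm ko}(q)\ge(1-\rho\omega)\,\mathrm{Pow}_{\rm or}(q')$ for all $\Pi^*$, $\delta$ and $\sigma$.*

For example, with $\epsilon=\rho=0.1$, knockoffs at level $0.1$ always have at least $99.4\%$ of the oracle's power at level $0.045$.

*Proof.* Take an oracle point that is feasible at level $q'$, so that $f_*:=f(\alpha_*)\le\omega\epsilon u_*$. We find an augmented point with $\alpha\ge\alpha_*$ and $\epsilon u\ge\epsilon u_*-\rho f_*$.

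If $\alpha_*$ lies on the augmented path, take $\alpha=\alpha_*$. When $\tau\le\tau_*$, we have $u\ge u_*$. Otherwise, note that
$$
\tfrac12\partial_\mu R-\partial_\mu P=\int_{-\alpha}^{\alpha}x\,\phi(x-\mu)\,dx\ge0.
$$
With (10) and (4), this gives $\epsilon(u_*-u)\le\rho f_*/2$.

If $\alpha_*$ is not on the augmented path, then $\underline\alpha\ge\alpha_*>0$. Hence $\kappa\le\lambda/(\alpha_*\sigma)\to0$ as $\lambda\to0$. Choose a point with $\kappa\le\kappa_*$. By the definition of $\kappa$,
$$
\epsilon u+(1-\epsilon+\rho)f(\alpha)\ge\epsilon u_*+(1-\epsilon)f_*,
$$
and $f(\alpha)\le f_*$ gives the claim.

At the point found, $U\ge(1-\rho\omega)u_*$. Theorem 3.3(a) gives $F\le2\omega\epsilon u_*$. Hence $\widehat{\rm fdp}<q$, and Corollary 3.2 applies. ∎

### 4.2 The worst case for sparse signals

We now run both procedures at the same level.

**Theorem 4.2** (Exact worst-case loss of power). *Fix $q\in(0,1)$ and $\rho>0$, and let $L=\log(1/\epsilon)$. As $\epsilon\to0$,*
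$$
\sup_{\Pi^*,\,\delta,\,\sigma}\big\{\mathrm{Pow}_{\rm or}(q)-\mathrm{Pow}_{\rm ko}(q)\big\}=(1+o(1))\frac{\log L}{2L}.
$$
*Distributions $\Pi^*$ with two atoms attain this asymptotically.*

*Proof.* We need the following estimates, which are verified in the Appendix.

**Lemma 4.3.** *Let $a$ be sufficiently large and $c=\sqrt{20\log a}$. For $\alpha\in[a,a+1]$ and $0\le\mu'\le\mu$:*

1. *$\phi_-\le4cP+a^{-8}$ and $\mu\phi_-\le8acP+a^{-8}$;*
2. *$R\ge\alpha^2P-2a^{-8}$;*
3. *$P(\mu,\alpha)-P(\mu',\alpha)\le(4c/a)[R(\mu,\alpha)-R(\mu',\alpha)]+a^{-8}$.*

We also use the bounds $x\le\phi(x)/\Phi(-x)\le1+x_+$. For $\alpha\ge a\ge1$ they give
$$
e^{-(\alpha^2-a^2)}\le f(\alpha)/f(a)\le e^{-(\alpha^2-a^2)/2}.\tag{11}
$$
Fix $\gamma\in(0,1)$. All $O(\cdot)$ and $o(\cdot)$ terms below refer to $\epsilon\to0$ and are uniform in $\Pi^*,\delta,\sigma$.

**Upper bound.** Take a feasible oracle point, and write $a=\alpha_*$ and $s=\epsilon u_*$. Feasibility gives $f(a)=O(s)$, so $a^2\ge(2-o(1))L$. It suffices to prove
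$$
\mathrm{Pow}_{\rm ko}(q)\ge u_*-H/a^2,\qquad H=(2+\gamma)\log a,
$$
because $H/a^2\le(1+\gamma/2+o(1))\log L/(2L)$. We may assume $u_*>a^{-2}$.

*Step 1: the augmented path contains $[a,\infty)$.* Lemma 4.3(2) and the oracle's equation (2) give $\delta\ge(a^2-1)s$. For $\alpha\in[a,a+1]$, (4) gives $R(0,\alpha)=O(s/a^2)$, so the augmented equation has a root $\tau$. Applying Lemma 4.3(2) to that equation gives $\epsilon u=O(\delta/a^2)$. Therefore $\kappa=1-O(a^{-2})>0$, and $\delta\kappa\ge a^2s/2$ on this interval.

*Step 2: a small retreat costs little.* Let $\alpha_1=a+a^{-2}$. By (3) and Lemma 4.3(1),
$$
u_*-\mathbb EP(\mu_*,\alpha_1)=O(cu_*/a^2).
$$
If $\tau(\alpha_1)\le\tau_*$, then $u(\alpha_1)\ge\mathbb EP(\mu_*,\alpha_1)$. Otherwise (10) applies with right side $O(s/a)$, and Lemma 4.3(3) bounds the further loss by $O(cu_*/a^2)$. In both cases,
$$
u(\alpha_1)\ge u_*\big(1-O(c/a^2)\big).\tag{12}
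$$
Put $u_0=u_*(1-H/a^2)$. Since $c=o(H)$, there is a largest $\alpha_0\in[\alpha_1,a+1]$ with $u(\alpha_0)\ge u_0$.

*Step 3: few nulls have dropped out by $\alpha_0$.* Let $A^2=a^2+(2+\gamma/2)\log a$, so that $A<a+1$. We claim that
$$
F(\alpha_0)\le f(\alpha_0)+2f(A).\tag{13}
$$
If $\alpha_0\ge A$, this follows from Theorem 3.3(a). Otherwise we check the condition of Theorem 3.3(b).

For $\alpha\in(\alpha_0,A)$ we have $u\le u_0$. By (3), $R\le(1+\alpha^2)P+\mu^2(1-P)$. Apply this to the nonnulls in (2) to get
$$
\begin{aligned}
m&\ge\delta-(1+\alpha^2)\epsilon u_0-O(s/a^2)\\
&\ge s(a^2+H-\alpha^2-3)\ \ge\ s(1+\gamma/7)(A^2-\alpha^2).
\end{aligned}
$$
The last inequality uses $A^2-\alpha^2\le3\log a$.

The atom at zero contributes negatively to the first equation of (5), so $mh\le\alpha s$. Thus
$$
h\le\bar h:=\frac{\alpha}{(1+\gamma/7)(A^2-\alpha^2)},\qquad\text{where }\ \bar h\ge\frac a{4\log a}.
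$$
Now use Lemma 4.3(1) and $\phi(\alpha)=O(as)$ in the second equation of (5). This gives $\delta\,d\kappa/d\alpha\le O(as)+O(acs)\bar h$. Dividing by $\delta\kappa\ge a^2s/2$, we obtain
$$
\frac{d\log(\kappa\tau)}{d\alpha}\le(1+o(1))\bar h\le\frac\alpha{A^2-\alpha^2}.
$$
So $\kappa^2\tau^2(A^2-\alpha^2)$ is nonincreasing, and (13) follows.

*Step 4: knockoffs reach $\alpha_0$.* By (11), (13) and $U(\alpha_0)\ge u_0$,
$$
\frac{F(\alpha_0)}{U(\alpha_0)}\le\frac{e^{-1/a}+2a^{-1-\gamma/4}}{1-H/a^2}\cdot\frac{f(a)}{u_*}\le\Big(1-\frac1{2a}\Big)\frac{f(a)}{u_*}.
$$
For $\widehat{\rm fdp}(\alpha_0)<q$, it suffices that this ratio be less than $q\epsilon/(1-q+q\epsilon)$.

If $a\le\epsilon^{-1/2}$, then $\epsilon=o(1/a)$, and the oracle's constraint $f(a)/u_*\le q\epsilon/((1-q)(1-\epsilon))$ gives the required inequality. If $a>\epsilon^{-1/2}$, it holds because $f(a)/u_*\le a^2f(a)=o(\epsilon)$. Corollary 3.2 now gives $\mathrm{Pow}_{\rm ko}(q)\ge u_0\ge u_*-H/a^2$.

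**Lower bound.** In our example, very large signals come first and bring some nulls onto the path. A share of these nulls drops out before a small group of weaker signals arrives. The oracle does not pay for them, but the knockoff procedure does, and it stops just short of the second group.

Define $a$ by $(1-\epsilon)f(a)=q\epsilon/(1-q)$, so that $a^2\sim2L$. Now put
$$
H=(2-\gamma)\log a,\qquad w=H/a^2,\qquad\Pi^*=(1-w)\delta_M+w\delta_{2a},\qquad\sigma^2=a^{-4}.
$$
We choose $M\ge2a$ last, and write $o_M(1)$ for terms that vanish as $M\to\infty$ with $\epsilon$ fixed.

Choose $\delta$ so that $(\alpha_*,\tau_*)=(a+a^{-2},1)$ solves the oracle's first equation in (2). At both atoms, $1-P$ and $1+\alpha_*^2-R$ are exponentially small in $a^2$. Hence
$$
\delta/\epsilon=1+a^2+O(1/a),\qquad\kappa_*>0,\qquad u_*\ge1-a^{-8}.
$$
By (11), $f(\alpha_*)\le e^{-1/a}f(a)\le u_*f(a)$. The point is therefore feasible, and $\mathrm{Pow}_{\rm or}(q)\ge1-a^{-8}$.

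Let $s=\epsilon(1-w)$ and $A^2=\delta/s-1=a^2+H+o(1)$. With $x=a^{-1+\gamma/4}$, define
$$
\alpha_1^2=a^2+x,\qquad\alpha_2^2=A^2-1.
$$
Then $\alpha_*<\alpha_1<\alpha_2$, so both points are on the augmented path by Step 1. At either point, (2) and the bounds following (3) give
$$
s\le\delta-s(1+\alpha_i^2)\le(1+\rho)R(0,\alpha_i)+(\delta\sigma^2+4\epsilon wa^2)/\tau_i^2.
$$
Since $R(0,\alpha_i)=o(s)$, each $\tau_i$ is bounded independently of $M$. Consequently, on the atom $M$ we have $D_i/\theta_i=Y_i-1+o_M(1)$ in $L^2$.

*The weaker signals have not entered by $\alpha_1$.* Let $\mu=2a/\tau_1$. By (2),
$$
wR(\mu,\alpha_1)\le\delta/\epsilon-(1-w)(1+\alpha_1^2)+o_M(1)\le w(1+\alpha_1^2)-x/2.
$$
Soft thresholding is 1-Lipschitz, so $\sqrt{R(\mu,\alpha_1)}\ge\min(\mu,\alpha_1)-1$. Since $x/(wa)\to\infty$, these inequalities force $\alpha_1-\mu\to\infty$. Theorem 3.3(a) then gives
$$
U(\alpha_1)\le1-w+o(w).\tag{14}
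$$

*Too many nulls have entered by $\alpha_1$.* Let $k_{ij}=\mathbb EY_iY_j$, and multiply (6) by $\delta/(\theta_i\theta_j)$. The atom $M$ contributes $s(1+k_{ij})+o_M(1)$, and the remaining terms form a Gram matrix. Since $s/(\delta-s)=A^{-2}$, the matrix $(k_{ij}-A^{-2})$ is positive semidefinite up to $o_M(1)$. Thus
$$
k_{12}\le A^{-2}+g_1g_2+o_M(1),\qquad g_i=(\alpha_i^{-2}-A^{-2})^{1/2},
$$
where $g_2\sim a^{-2}$ and $g_1\sim\sqrt H\,a^{-2}$.

Let $\tilde Y_i=W/A+g_i\xi$, with $W,\xi$ independent standard normals. Slepian's inequality gives
$$
\mathbb P(Y_2\ge1>Y_1)\ge\mathbb P(\tilde Y_2\ge1>\tilde Y_1)-o_M(1).
$$
The event on the right occurs whenever $-2\le\xi\le-1$ and $1+2g_2\le W/A\le1+3g_2$. Its probability is therefore at least a constant multiple of
$$
Ag_2\,\phi(A+3Ag_2)\asymp e^{-H/2}f(a)=a^{-1+\gamma/2}f(a).
$$
Also, $k_{12}\ge0$ by (9), so $\mathbb P(Y_2\ge1,Y_1\le-1)\le f(a)^2$. With (11), we find for some constant $c_0>0$ that
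$$
F(\alpha_1)\ge f(\alpha_1)+\mathbb P(Y_2\ge1,|Y_1|<1)\ge f(a)\big(1-x+c_0a^{-1+\gamma/2}\big)>f(a).
$$

*Conclusion.* Given $\beta$, the entry times of the nulls and knockoffs are exchangeable. By the Glivenko–Cantelli theorem for sampling without replacement, their entry fractions differ by $o_P(1)$ uniformly in $\lambda$. Hence, uniformly over $\lambda\le\lambda(\alpha_1)$, the estimate in (1) is at least
$$
\frac{(1-\epsilon)F(\alpha_1)}{(1-\epsilon)F(\alpha_1)+\epsilon}-o_P(1).
$$
The fraction exceeds $q$ by the definition of $a$. So $\hat\lambda\ge\lambda(\alpha_1)$ with probability tending to one. By (14), the loss of power is at least
$$
(1-o(1))w=(1-\gamma/2-o(1))\frac{\log L}{2L}.
$$
Since $\gamma$ was arbitrary, the theorem follows. ∎

## 5 Discussion

The near-optimality observed by WBC holds uniformly for sparse signals, but their formulas misjudge the worst case. If $F$ were equal to $f$, Step 4 would apply already at $\alpha_1$. Then (12) would bound the loss by $O(\sqrt{\log L}/L)$, which is of smaller order than the truth. Accordingly, the constant in Theorem 4.2 is unchanged by using a smaller fixed proportion of knockoffs or by knowing the null proportion.

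In Theorem 4.2 the dimensions tend to infinity before $\epsilon$ tends to zero. The convergence in $\epsilon$ is slow, so Corollary 3.2 and Theorem 4.1 are the relevant statements at moderate sparsity. Our proofs use Gaussian columns and $\sigma>0$. The benchmark is WBC's Lasso oracle, which other statistics can outperform, and we have not addressed their question on prediction risk.

## A Proofs

*Proof of Lemma 4.3.* If $|\mu-\alpha|>c$, then $(\alpha+\mu)\phi_-\le(2\alpha+c)\phi(c)\le a^{-8}$. The integral of $\phi_-$ over such $\mu$ is at most $2\Phi(-c)\le a^{-8}$.

If $|\mu-\alpha|\le c$, then $a/2\le\mu\le2a$, $P\ge\Phi(\mu-\alpha)$ and $1-P\ge\Phi(\alpha-\mu)/2$. The bound $\phi(x)\le(1+x_+)\Phi(-x)$ then gives $\phi_-\le4c\min(P,1-P)$. Together the two cases prove part 1.

By (3), $R-\alpha^2P\ge\mu^2(1-P)-2(\alpha+\mu)\phi_-$. This is at least $-2a^{-8}$ in the first case and nonnegative in the second, which proves part 2.

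Finally, $\partial_\mu P\le\phi_-$ always, and $\phi_-\le(4c/a)\,\partial_\mu R$ in the second case. Integrating from $\mu'$ to $\mu$ proves part 3. ∎

*Proof of sharpness in Theorem 3.3.* Fix $\epsilon$ and $\rho$. Take $\sigma=1$, a large integer $\delta$, $d=\delta^4$, and $\Pi^*$ uniform on $\{M,M^2,\dots,M^d\}$.

Since $R(\cdot,1)\le2$, the point $\alpha=1$ is on the path, with $\theta$ bounded independently of $M$. For large $M$ there are therefore points with $\theta_i=M^{d-i+1/2}$ and $\alpha_1>\dots>\alpha_d>1$. Let $M\to\infty$ along a subsequence on which the covariance matrix $k$ of $(Y_1,\dots,Y_d)$ converges.

In the limit, $D_i/\theta_i$ equals $Y_i-1$ on the $i$ largest atoms, which have mass $s_i=\epsilon i/d$. Elsewhere it equals $\eta_1(Y_i)$, whose second moment is at most $f(\alpha_d)$. So (6) gives
$$
\delta k_{ij}=s_i(1+k_{ij})+O\big(f(\alpha_d)^{1/2}\big),\qquad i\le j.
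$$
The case $i=j=d$ shows that $\delta/\alpha_d^2=O(1)$, so the error is exponentially small in $\delta$. Up to such errors, $k_{ij}=t_{i\wedge j}$, where $t_i=s_i/(\delta-s_i)$.

The increments of $t_i$ are of order $\delta^{-5}$, and the least eigenvalue of $(t_{i\wedge j})$ is at least a quarter of the least increment. Hence $k\succeq(1+\delta^{-2})^{-2}(t_{i\wedge j})$. By Anderson's (1955) inequality, enlarging the covariance of a centered Gaussian vector cannot raise the probability of a symmetric convex set. Therefore, for some $c_1>0$,
$$
\begin{aligned}
\liminf_M F(\alpha_d)&\ge\mathbb P\Big(\max_i|\mathcal B(t_i)|\ge1+\delta^{-2}\Big)\\
&\ge\mathbb P\Big(\sup_{t\le t_d}|\mathcal B(t)|\ge1+2\delta^{-3/2}\Big)-4d\,e^{-c_1\delta^2}.
\end{aligned}
$$
The last term bounds the probability that $\mathcal B$ moves by $\delta^{-3/2}$ within one interval of the mesh.

Since $1/t_d=\alpha_d^2+o(1)\asymp\delta$, the right side is $(1+o(1))\,4\Phi(-\alpha_d)$ as $\delta\to\infty$. Thus $F/f\to2$. At these points $u\to1$ and $F\to0$, so the false discovery proportion tends to zero. ∎
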